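# Gradient Flows for Sampling without Density Estimation: Energy Functionals, Metrics and Mean-Field Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient flow of probability densities becomes a sampling algorithm when the current density is replaced by an ensemble of particles. For the Wasserstein and Stein flows of the Kullback–Leibler (KL) divergence this substitution can be made directly, whereas the Fisher–Rao flow needs a density estimate. We ask which pairs of an $f$-divergence and a target-independent metric allow the direct substitution.

We first study flows whose velocity is an average over a fixed number of independent particles, assuming nothing about the form of the metric. We prove that the energy must be an $\alpha$-divergence. For the KL divergence, the inverse metric must be the sum of a preconditioned Wasserstein term and a Stein term. For every other $\alpha$, with two exceptions, it must be of weighted Wasserstein type. In all these cases the mean-field model is an Itô diffusion. The exceptions are the chi-squared divergence and the KL divergence with its arguments exchanged, and both admit jumps.

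We then allow general differentiable dependence on the ensemble, and prove that a KL gradient flow sees the target only through its score at the particles. Consequently no such flow has a target-independent spectral gap, as the Fisher–Rao flow does.

## 1. Introduction

### 1.1. Context

Many algorithms for sampling a density $\pi$ on $\mathbb R^d$, known up to a constant factor, are built in two stages. An energy and a metric first determine a gradient flow $\rho_t$. The density $\rho_t$ is then replaced by the empirical measure of a particle system. Chen, Huang, Huang, Reich and Stuart [3] develop this program for the KL divergence under the Fisher–Rao, Wasserstein and Stein metrics and their affine invariant versions.

The second stage is delicate. The first variation of the KL divergence contains $\log\rho$, which has no meaning at an empirical measure. Under the Wasserstein metric this term becomes Brownian noise. Under the Stein metric an integration by parts turns it into a repulsive force. Under the Fisher–Rao metric it remains, and must be estimated. Yet Fisher–Rao is the metric whose convergence rate does not depend on the target.

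In [3, Theorem 2.2] the energy is selected by requiring that the flow not involve the normalization constant of $\pi$. We ask the corresponding question about the other argument of the divergence:

*Which gradient flows can be evaluated without knowing the density of the current law?*

In particular, is there a third way of removing $\log\rho$, perhaps one that transfers mass directly between modes? We show that there is not.

### 1.2. Literature Review

#### 1.2.1. Gradient Flows and Mean-Field Models

Langevin dynamics [10], its covariance-preconditioned version [8], and Stein variational gradient descent [6, 13, 22] realize KL gradient flows without density estimation. Mean-field models with jumps, or with births and deaths, are mentioned as a further possibility in [3, Section 1.2.3]. Particle methods for the Fisher–Rao flow use kernel approximations [14, 15, 17]. In contrast, the teleporting walkers of Lindsey, Weare and Zhang [12] have as their formal mean-field limit an exact gradient flow of the chi-squared divergence. Our results explain why that energy appears.

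Transport metrics with power-law mobility were studied in [5], and the diffusions they produce below include those of [21]. The insensitivity of particular score-based methods to the weights of separated modes is well known; see [18, 23].

#### 1.2.2. Uniqueness Theorems

The characterization of the KL divergence in [3] was extended to Bregman divergences by Crucinio [4]. These theorems place no restriction on the metric. Bauer, Bruveris and Michor [1] characterize the Fisher–Rao metric by diffeomorphism invariance. We know of no earlier characterization of metrics by the existence of a particle realization.

#### 1.2.3. Target-Independent Gradient Structures

Reversible jump processes are KL gradient flows under the metrics of Maas [16] and Erbar [7], but those metrics depend on the target. The work closest to ours concerns *tilt-independent* gradient structures, in which the dissipation does not change with the equilibrium measure. Mielke and Stephan [19, Proposition 4.1] show that, within a family of structures for finite Markov chains, this requirement selects a non-quadratic dissipation of cosh type. Peletier and Schlichting [20, Theorem 6.6] characterize such structures for a wider range of jump rates and dissipations.

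Those results start from a given non-interacting jump process and a dissipation that is a sum over edges. We prescribe neither the process nor the form of the metric, and we allow interaction between particles.

### 1.3. Our Contributions

We call a flow *finite-body* if its velocity is an average over a fixed number of independent particles (Definition 2.2). In every dimension:

- we prove that the $f$-divergences having a finite-body gradient flow are exactly the $\alpha$-divergences (Theorem 3.1);
- we prove that every finite-body KL flow comes from the sum of a Wasserstein term and a Stein term, and is the Fokker–Planck equation of a mean-field Itô diffusion (Theorem 4.1);
- we determine the admissible metrics for all other $\alpha\notin\{0,2\}$, and show that jumps occur precisely for $\alpha\in\{0,2\}$ (Theorem 4.2 and Section 4.3);
- for the KL divergence we replace the finite-body assumption by differentiability at a single empirical measure, and show that this already excludes birth–death terms there, and any target-independent spectral gap (Theorem 5.2 and Corollary 5.3).

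### 1.4. Organization

Section 2 contains the definitions. Section 3 treats the energy and Section 4 the metric. Section 5 treats general dependence on the ensemble, and Section 6 concludes. The proofs are in four appendices.

## 2. Basics of Gradient Flows

### 2.1. Metric

A smooth function is *moderate* if it and each of its derivatives are bounded by polynomials. Let
$$\mathcal T=C_c^\infty(\mathbb R^d)+\mathbb R$$
be the space of smooth functions that are constant outside a compact set, and let $\mathcal T_+$ be the set of its strictly positive elements.

Fix a probability density $\gamma$ with $\log\gamma$ moderate and all moments finite, for example a Gaussian. A *target* is any $\pi\in\gamma\mathcal T_+$, not necessarily normalized. We write $\mathcal P$ for the set of probability densities in $\gamma\mathcal T_+$. The density $\gamma$ is arbitrary and serves only to fix the tails.

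We describe a metric tensor $M(\rho)$ through its inverse, $K_\rho(\psi,\eta)=\langle\psi,M(\rho)^{-1}\eta\rangle$.

**Definition 2.1.** A *metric* is a family $(K_\rho)_{\rho\in\mathcal P}$ of symmetric positive semidefinite bilinear forms on $\mathcal T$, not all zero, such that $K_\rho(\psi,1)=0$ and $K_\rho(\psi,\cdot)$ restricts to a distribution on $C_c^\infty$, for all $\rho$ and $\psi$.

A metric does not depend on the target. It may be degenerate, and no regularity in $\rho$ is assumed. The Wasserstein, Stein and Fisher–Rao metrics correspond to
$$\int\nabla\psi\cdot\nabla\eta\,\rho\,d\theta,\qquad \iint\kappa(\theta,\theta')\nabla\psi(\theta)\cdot\nabla\eta(\theta')\rho(\theta)\rho(\theta')\,d\theta\,d\theta',\qquad \mathrm{Cov}_\rho[\psi,\eta].$$

### 2.2. Flow Equation

Let $f\in C^\infty(0,\infty)$ satisfy $f''>0$, and let $D_f[\rho\Vert\pi]=\int\pi f(\rho/\pi)\,d\theta$. The first variation is $f'(\rho/\pi)\in\mathcal T$. In weak form the gradient flow is
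$$\frac{d}{dt}\int\psi\rho_t\,d\theta=G_{\psi,\pi}(\rho_t),\qquad G_{\psi,\pi}(\rho):=-K_\rho\bigl(\psi,f'(\rho/\pi)\bigr),\qquad\psi\in\mathcal T.\tag{2.1}$$
Our results concern the velocity $G$ and do not require existence of solutions.

### 2.3. Mean-Field Dynamics

**Definition 2.2.** A functional $U:\mathcal P\to\mathbb R$ is *$k$-body* if there is a moderate kernel $H$ such that
$$U(\rho)=\int H(x_1,\dots,x_k)\,\rho(x_1)\cdots\rho(x_k)\,dx.$$
The flow (2.1) is *finite-body* if there is a $k$ such that $G_{\psi,\pi}$ is $k$-body for every $\psi\in\mathcal T$ and every target $\pi$.

Thus the velocity has a smooth unbiased estimator based on $k$ independent particles, in the sense of [9], and an empirical measure can be substituted for $\rho$. The kernel may depend on $\psi$ and $\pi$ in any way.

For the KL divergence, the Wasserstein flow has $k=1$ and $H=\Delta\psi+\nabla\log\pi\cdot\nabla\psi$. The Stein flow with a fixed moderate kernel has $k=2$. The covariance-preconditioned Wasserstein flow has $k=3$.

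## 3. Energy Functional

We call $D_f$ an *$\alpha$-divergence* if $f''(r)=c\,r^{\alpha-2}$ for some $c>0$ and $\alpha\in\mathbb R$. Up to a factor and an additive constant, $\alpha=1$ gives $\mathrm{KL}[\rho\Vert\pi]$, $\alpha=2$ gives $\chi^2(\rho\Vert\pi)$, and $\alpha=0$ gives $\mathrm{KL}[\pi\Vert\rho]$.

**Theorem 3.1.** *The divergence $D_f$ has a finite-body gradient flow under some metric if and only if it is an $\alpha$-divergence.*

The proof is in Appendix B. When working with an $\alpha$-divergence we take $c=1$.

*Remark 3.2.* Definition 2.2 assumes no relation between the flows for $\pi$ and for a multiple $Z\pi$. The theorem implies one, namely $G_{\psi,Z\pi}=Z^{1-\alpha}G_{\psi,\pi}$. For a finite-body flow, the normalization constant can therefore affect only the time scale.

## 4. Metric

Let $l\in\{1,2\}$. A *coefficient* is a vector- or matrix-valued function
$$(\theta_1,\dots,\theta_l,\rho)\longmapsto\int a(\theta_1,\dots,\theta_l,y)\,\rho^{\otimes(k-l)}(dy),$$
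where $a$ is smooth, and is moderate on $Q^l\times(\mathbb R^d)^{k-l}$ for every bounded cube $Q$. We call the coefficient moderate if $a$ is moderate on the whole space.

### 4.1. The KL Divergence

**Theorem 4.1.** *Suppose that the KL gradient flow under $K$ is finite-body. Then there are matrix coefficients $P=P^T\succeq0$ and $S$, with $S(\theta,\theta',\rho)^T=S(\theta',\theta,\rho)$, such that*
$$K_\rho(\psi,\eta)=\int\nabla\psi^TP(\theta,\rho)\nabla\eta\,\rho\,d\theta+\iint\nabla\psi(\theta)^TS(\theta,\theta',\rho)\nabla\eta(\theta')\rho(\theta)\rho(\theta')\,d\theta\,d\theta'.\tag{4.1}$$
*For each target there is a vector coefficient $b$ such that*
$$G_{\psi,\pi}(\rho)=\int\bigl(b\cdot\nabla\psi+P:\nabla^2\psi\bigr)\rho\,d\theta.\tag{4.2}$$
*Conversely, every metric of the form (4.1) with $S$ moderate has a finite-body KL flow, and one may take*
$$b=P\nabla\log\pi+\nabla\cdot P+\int\bigl(S\,\nabla\log\pi(\theta')+\nabla_{\theta'}\cdot S\bigr)\rho(\theta')\,d\theta'.\tag{4.3}$$

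Here divergences of matrices are taken row by row. The proof is in Appendix C.

Equation (4.2) says that the flow is the Fokker–Planck equation of
$$d\theta_t=b(\theta_t,\rho_t)\,dt+\sqrt{2P(\theta_t,\rho_t)}\,dW_t.$$
So the restriction to Itô equations in [3] loses no finite-body KL flow. The Stein term need not be nonnegative on its own, as the example $P=I$, $S=-I$ shows.

### 4.2. Other $\alpha$-Divergences

**Theorem 4.2.** *Let $\alpha\notin\{0,1,2\}$. The gradient flow of the $\alpha$-divergence under $K$ is finite-body if and only if*
$$K_\rho(\psi,\eta)=\int\nabla\psi^TP(\theta,\rho)\nabla\eta\;\rho^{2-\alpha}\,d\theta\tag{4.4}$$
*for a coefficient $P=P^T\succeq0$.*

Necessity is proved in Appendix C. Sufficiency holds for every $\alpha\in\mathbb R$. Indeed $\nabla f'(\rho/\pi)=(\rho/\pi)^{\alpha-2}\nabla(\rho/\pi)$, so integration by parts gives
$$G_{\psi,\pi}(\rho)=\int\pi^{-1}\nabla\cdot\bigl(\pi^{2-\alpha}P\nabla\psi\bigr)\,\rho\,d\theta.\tag{4.5}$$
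The kernel is moderate because $\nabla\psi$ has compact support. The mean-field model is a diffusion with diffusion matrix $\pi^{1-\alpha}P$, and no Stein term is possible.

### 4.3. The Two Exceptional Divergences

For $\alpha=2$, take $K_\rho=\mathrm{Cov}_\gamma$. Then
$$G_{\psi,\pi}(\rho)=\int\frac{\gamma}{\pi}\bigl(\mathbb E_\gamma[\psi]-\psi\bigr)\rho\,d\theta.$$
This flow is $1$-body. A particle at $\theta$ jumps, at rate $\gamma(\theta)/\pi(\theta)$, to a fresh draw from $\gamma$. Up to a time change, the flow of [12] has the same form with $\gamma$ replaced by a smoothing of $\rho$.

For $\alpha=0$, take the Fisher–Rao metric. Then
$$G_{\psi,\pi}(\rho)=\int\psi\pi\,d\theta-\int\pi\,d\theta\int\psi\rho\,d\theta.$$
This flow is also $1$-body, and particles jump to fresh draws from the target.

In both examples the velocity at $\delta_\theta$ is nonzero for some $\psi$ vanishing near $\theta$. This cannot happen in (4.2) or (4.5). Hence finite-body flows with jumps exist exactly when $\alpha\in\{0,2\}$.

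## 5. General Mean-Field Models

### 5.1. Flow Equation at an Empirical Measure

The affine invariant Stein flow of [3] contains the inverse covariance inside its kernel. To cover such flows we use a much weaker hypothesis. For a signed measure $\sigma$ and $r\ge0$, put
$$\|\sigma\|_r=\sup\Bigl\{\int h\,d\sigma:\ h\in C^2,\ |h|+|\nabla h|+|\nabla^2h|\le(1+|\theta|)^r\Bigr\}.$$

**Definition 5.1.** Let $\mu$ be a finitely supported probability measure. A functional $U:\mathcal P\to\mathbb R$ is *differentiable at $\mu$* if there are a number $U(\mu)$, a moderate function $U'$ and an $r$ such that
$$U(\rho)=U(\mu)+\int U'\,d(\rho-\mu)+o(\|\rho-\mu\|_r)\qquad\text{as }\|\rho-\mu\|_r\to0.$$

The property persists when $r$ is increased, so it is preserved by linear combinations. Expanding $(\mu+(\rho-\mu))^{\otimes k}$ shows that $k$-body functionals have it. The same holds if the kernel also depends smoothly on finitely many moments of $\rho$, with locally uniform bounds. This includes the affine invariant Stein flow with Gaussian kernel, at any $\mu$ with nonsingular covariance.

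**Theorem 5.2.** *Let $\mu=\sum_{i=1}^J\omega_i\delta_{\theta_i}$, with distinct points and positive weights. Suppose that the KL velocity $G_{\psi,\pi}$ is differentiable at $\mu$ for all $\psi$ and $\pi$. Then $K_\mu=\lim_{\rho\to\mu}K_\rho$ exists, and*
$$K_\mu(\psi,\eta)=\sum_{i,j=1}^J\nabla\psi(\theta_i)^TA_{ij}\nabla\eta(\theta_j)\tag{5.1}$$
*for a positive semidefinite block matrix $(A_{ij})$. In particular, $G_{\psi,\pi}(\mu)$ depends on the target only through $\nabla\log\pi(\theta_1),\dots,\nabla\log\pi(\theta_J)$.*

The proof is in Appendix D. If the target is multiplied by a different constant near each particle, the velocity at $\mu$ does not change. The flow therefore cannot reweight particles according to the heights of the modes they occupy.

### 5.2. Large-Time Convergence

Let $\pi\in\mathcal P$. Formally linearizing the KL flow at $\rho_t=\pi(1+\varepsilon\eta_t)$ gives $\frac d{dt}\int\psi\eta_t\pi\,d\theta=-K_\pi(\psi,\eta_t)$. The local convergence rate is thus measured by the spectral gap
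$$\lambda(\pi)=\inf_{\psi\in\mathcal T\text{ nonconstant}}\frac{K_\pi(\psi,\psi)}{\mathrm{Var}_\pi[\psi]}.$$
The Fisher–Rao metric has $\lambda(\pi)=1$ for every $\pi$.

**Corollary 5.3.** *If the hypothesis of Theorem 5.2 holds at one measure $\mu$ with $J\ge2$, then*
$$\inf_{\pi\in\mathcal P}\lambda(\pi)=0.$$
*If the flow is finite-body, then for every nonconstant $\psi\in\mathcal T$,*
$$\lambda(\pi)\le C\,\frac{\pi(\operatorname{supp}\nabla\psi)}{\mathrm{Var}_\pi[\psi]},\tag{5.2}$$
*where $C$ depends only on the metric, on $\psi$, and on a bound for one moment of $\pi$.*

The proof is in Appendix D. Taking $\nabla\psi$ supported in the barrier between two modes, (5.2) shows that every finite-body KL flow obeys the same type of bottleneck bound as Langevin dynamics.

## 6. Conclusions

### 6.1. Summary

Requiring a gradient flow to be an average over finitely many particles forces the energy to be an $\alpha$-divergence. Apart from two values of $\alpha$, it also determines the form of the metric. For the KL divergence, only the Wasserstein and Stein constructions occur. More generally, a sampler that follows a KL gradient flow exactly, under a target-independent metric and with differentiable dependence on the ensemble, cannot have a uniform spectral gap. Approximate flows and target-dependent metrics lie outside these results.

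### 6.2. Open Technical Problems

1. We have not classified the admissible metrics for $\alpha=0$ and $\alpha=2$.
2. We do not know whether Theorem 3.1 extends to general differentiable dependence on the ensemble.
3. We do not know whether continuity can replace differentiability in Theorem 5.2. Continuity suffices for the first step of its proof, but that step does not exclude reweighting.

## Appendix A. Preliminaries

We write $\rho=\gamma u$. By adding a dummy variable if necessary, we assume $k\ge2$. Kernels are taken symmetric in $x=(x_1,\dots,x_k)$. A tuple $x$ is *distinct* if no two entries coincide, and is a *simple collision* if exactly one pair does.

For $h_j\in\mathcal T$, put
$$H[h_1,\dots,h_k]=\int H(x)\prod_j\gamma(x_j)h_j(x_j)\,dx,\qquad H[u]=H[u,\dots,u].$$
If $H$ is a kernel of $U$ and $u\in\mathcal T_+$, then $H[u]=m^kU(\gamma u/m)$, where $m=\int\gamma u$. Moreover
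$$k!\,H[h_1,\dots,h_k]=\sum_{\varepsilon\in\{0,1\}^k}(-1)^{k-|\varepsilon|}H\Bigl[c+\sum_j\varepsilon_jh_j\Bigr],\tag{A.1}$$
and the arguments on the right lie in $\mathcal T_+$ for a large constant $c$. Thus $U$ determines $H$. Since distinct tuples are dense, $H=0$ as soon as (A.1) vanishes for all $h_j\in C_c^\infty$ with disjoint supports.

A *$k$-body field* is a family $(\tau_\rho)_{\rho\in\mathcal P}$ of linear functionals on $\mathcal T$, each restricting to a distribution, such that $\rho\mapsto\tau_\rho(\eta)$ is $k$-body for every $\eta$. Its kernel $T(x;\eta)$ is linear in $\eta$, by uniqueness. We write $\tau[h_1,\dots,h_k;\eta]$ and $\tau[u;\eta]$ for the associated forms.

By (A.1) these forms are distributions in $\eta$. Consider the map $\eta\mapsto T(\cdot\,;\eta)$ from the smooth functions supported in a fixed closed ball to $C^\infty((\mathbb R^d)^k)$. It has closed graph by the preceding observation, and is therefore continuous.

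We call $\tau$ *local* if $T(x;\eta)=0$ whenever $\eta\in\mathcal T$ vanishes near $x_1,\dots,x_k$.

**Lemma A.1.** *Let $\tau$ be a $k$-body field, and let $\Lambda\in C^\infty(0,\infty)$ not be affine. If $u\mapsto\tau[u;\Lambda(u)]$ agrees on $\mathcal T_+$ with a polynomial in $u$ of degree at most $k+1$, then $\tau$ is local.*

*Proof.* Let $h_0,\dots,h_k\in\mathcal T$ have disjoint supports. For small $t$,
$$\Lambda\Bigl(u+\sum_jt_jh_j\Bigr)=\Lambda(u)+\sum_j\bigl(\Lambda(u+t_jh_j)-\Lambda(u)\bigr).\tag{A.2}$$
So in a mixed derivative in different variables $t_j$, at most one derivative falls on $\Lambda$. Apply $\partial_{t_0}\cdots\partial_{t_k}$ at $t=0$ to $\tau[u_t;\Lambda(u_t)]$, where $u_t=u+\sum_jt_jh_j$. The result is
$$k!\sum_{j=0}^k\tau[h_0,\dots,\widehat{h_j},\dots,h_k;\Lambda'(u)h_j],$$
where the hat denotes omission. By hypothesis this does not depend on $u$.

We may give $u$ an arbitrary positive constant value on each support, independently. Since $\Lambda'$ is not constant, $\tau[h_1,\dots,h_k;h_0]=0$. Letting $h_1,\dots,h_k$ concentrate at points shows that $T(x;h_0)=0$ for distinct tuples with no entry in $\operatorname{supp}h_0$. Continuity removes the distinctness. ∎

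**Lemma A.2.** *Let $n\ge1$ be an integer. Suppose that $\tau$ and $\tau'_\rho(\eta):=\tau_\rho(u^n\eta)$ are both $k$-body fields. If $n\ge2$, or if $\tau$ is local, then $\tau=0$.*

*Proof.* By homogeneity, $\tau[u;u^n\eta]=(\int\gamma u)^n\,\tau'[u;\eta]$ on $\mathcal T_+$. The right side has a moderate symmetric kernel in $k+n$ variables. Polarize, and evaluate at $h_1,\dots,h_{k+n}\in C_c^\infty$ with disjoint supports. The left side becomes an average over permutations of
$$\tau[h_1,\dots,h_k;h_{k+1}\cdots h_{k+n}\,\eta].$$
For $n\ge2$ the last argument is zero. For $n=1$ the term vanishes by locality. Hence the kernel is zero, so $\tau'=0$. Since $u^n$ is invertible in $\mathcal T$, also $\tau=0$. ∎

The last lemma is an elementary relative of the lifting of vector fields from an orbit space [2].

**Lemma A.3.** *Let $1\le j\le l\le2$, let $Q$ be a bounded open coordinate cube, and let $\Omega=Q^l\times(\mathbb R^d)^{k-l}$. Let $v_i,c_i$ be continuous on the distinct tuples. Suppose that, for each $\eta\in C_c^\infty$,*
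$$R(x;\eta)=\sum_i\bigl(v_i(x)\cdot\nabla\eta(x_i)+c_i(x)\eta(x_i)\bigr)$$
*extends to a moderate function on $\Omega$. Put $V(x)=\prod_{i\ne j}(x_j^{(1)}-x_i^{(1)})^2$, where the superscript denotes the first coordinate.*

*Then $Vv_j$ extends to a moderate function on $\Omega$. So does $v_j$ if $d\ge2$, or if $d=1$ and $v_j$ is bounded near each simple collision involving $x_j$.*

*Proof.* Choose $\zeta\in C_c^\infty$ equal to $1$ on $Q$. For $e\in\mathbb R^d$, set
$$\eta_x(\theta)=\zeta(\theta)\;e\cdot(\theta-x_j)\prod_{i\ne j}(\theta^{(1)}-x_i^{(1)})^2.$$
Then $R(x;\eta_x)=V(x)\,e\cdot v_j(x)$. The function $\eta_x$ is a finite combination of the fixed functions $\zeta(\theta)\theta^\nu$, with coefficients polynomial in $x$. This proves the first claim.

Let $\ell=x_j^{(1)}-x_i^{(1)}$ be a factor of $V$. The function $v_j$ is bounded near each point of a dense subset of the hyperplane $\{\ell=0\}$. For $d\ge2$ the distinct tuples form such a subset, and for $d=1$ this is the hypothesis. So $Vv_j$ vanishes on the hyperplane.

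Consequently $Vv_j/\ell$ is, up to sign, the average of $\partial_{x_i^{(1)}}(Vv_j)$ along the segment that moves $x_i^{(1)}$ to $x_j^{(1)}$. This segment stays in $\Omega$, so the quotient is moderate. Repeat the argument for each remaining factor of $V$. ∎

## Appendix B. Proof of Theorem 3.1

Sufficiency follows from (4.5) with $P=I$. For necessity, suppose that all $G_{\psi,\pi}$ are $k$-body, and put $g(r)=rf''(r)>0$.

**Step 1 ($g$ is a finite sum of powers).** Choose $\rho_1=\gamma u_1\in\mathcal P$, $\psi\in\mathcal T$ and $\eta\in C_c^\infty$ with $K_{\rho_1}(\psi,\eta)\ne0$. Choose $h\in C_c^\infty$ with $h=u_1$ on $\operatorname{supp}\eta$ and $\int\gamma h=0$. For $s$ in an open interval $I$ containing $1$, the density $\rho_s=\rho_1+(s-1)\gamma h$ lies in $\mathcal P$. It equals $s\rho_1$ on $\operatorname{supp}\eta$.

For $c>0$, consider the targets $\pi=c^{-1}\rho_1e^{-\varepsilon\eta}$. Each $G_{\psi,\pi}(\rho_s)$ is a polynomial of degree at most $k$ in $s$. The difference quotients of $f'(\rho_s/\pi)$ at $\varepsilon=0$ converge in $C_c^\infty$ to $g(cs)\eta$. Polynomials of degree at most $k$ are closed under pointwise limits. Hence, with $q(s)=K_{\rho_s}(\psi,\eta)$,
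$$g(cs)\,q(s)=\sum_{j=0}^kp_j(c)s^j,\qquad c>0,\ s\in I.\tag{B.1}$$
The $p_j$ are smooth, by interpolation in $s$. Taking $c=1$ shows that $q$ is smooth, and we shrink $I$ so that $q$ has no zero.

Let $D=r\,d/dr$, and let $W$ be the complex span of the functions $D^ng$, $n\ge0$. Dividing (B.1) by $q$ and differentiating in $s$ at $s=1$ gives $W\subset\operatorname{span}\{p_0,\dots,p_k\}$. Differentiating (B.1) in $c$ at $c=1$ shows that $qw$ is a polynomial on $I$ for each $w\in W$. So ratios of nonzero elements of $W$ are rational on $I$.

Being finite-dimensional and $D$-invariant, $W$ has a basis of functions $r^\beta(\log r)^n$, where for each $\beta$ the exponent $n$ runs over an initial segment of the nonnegative integers. The logarithm is not rational, so only $n=0$ occurs. The function $r^{\beta-\beta'}$ is rational only if $\beta-\beta'\in\mathbb Z$, so the exponents differ by integers. Since $W$ is closed under conjugation, they are real. Thus
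$$g(r)=\sum_{\beta\in E}a_\beta r^\beta,\qquad a_\beta\ne0,$$
where $E\subset\mathbb R$ is finite and has integer differences.

**Step 2 (each power gives a field).** Put $\Lambda_\beta(r)=r^\beta/\beta$ for $\beta\neq0$, and $\Lambda_0=\log$. Since $K_\rho$ annihilates constants,
$$G_{\psi,\pi/c}(\rho)=-\sum_{\beta\in E}a_\beta c^\beta K_\rho\bigl(\psi,\Lambda_\beta(\rho/\pi)\bigr).$$
The functions $c^\beta$ are linearly independent, so each summand is $k$-body. For arbitrary $\psi\in\mathcal T$ and $\beta\in E$, define
$$\tau^\beta_\rho(\eta)=K_\rho(\psi,u^\beta\eta).$$
This is a $k$-body field. For $\beta\ne0$, take $\pi=\gamma\eta^{-1/\beta}$ with $\eta\in\mathcal T_+$, and note that $\mathcal T_+$ spans $\mathcal T$. For $\beta=0$, the choice $\pi=\gamma$ shows that $K_\rho(\psi,\log u)$ is $k$-body, with a kernel that we call $F$. Subtracting this from the functional for $\pi=\gamma e^{-\eta}$ gives the claim.

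Homogeneity and $K_\rho(\psi,1)=0$ now give, on $\mathcal T_+$,
$$\begin{aligned}
\tau^\beta[u;u^{-\beta}]&=0&&(\beta\in E),\\
\tau^0[u;\log u]&=F[u]&&(0\in E),\\
\tau^{-1}[u;u\log u]&=F[u]\int\gamma u\,d\theta&&(-1,0\in E).
\end{aligned}\tag{B.2}$$

**Step 3 (there is only one power).** Suppose $\beta,\beta+n\in E$ with $n\ge1$. Then $\tau_\rho^{\beta+n}(\eta)=\tau_\rho^\beta(u^n\eta)$.

If $n=1$, Lemma A.1 shows that $\tau^\beta$ is local. Here we use the first line of (B.2) if $\beta\notin\{0,-1\}$, the second if $\beta=0$, and the third if $\beta=-1$.

For every $n$, Lemma A.2 therefore gives $\tau^\beta=0$. Since $\psi$ was arbitrary, $K=0$, a contradiction. So $E=\{\beta\}$ and $f''(r)=a_\beta r^{\beta-1}$. ∎

## Appendix C. Proofs for the Classification of Metrics

### C.1. Preliminaries

Put $\beta=\alpha-1$, so that $\beta\ne\pm1$ in both theorems. Fix $\psi$, and let $\tau=\tau^\beta$ have kernel $T$. By (B.2),
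$$\tau[u;\Lambda(u)]=F[u],\tag{C.1}$$
where $\Lambda=\log$ if $\beta=0$, while $\Lambda(r)=r^{-\beta}$ and $F:=0$ otherwise. By Lemma A.1, $\tau$ is local.

For $\beta\neq0$, equation (C.1) says that $\tau$ conserves $\int\gamma u^{1-\beta}$. The next step may be viewed as an infinitesimal, multilinear analogue of Lamperti's description [11] of the isometries of $L^p$, $p\neq2$.

**Step 1 (the field has order one).** Let $B_1,\dots,B_k$ be open balls with disjoint closures. For $x\in B=\prod_jB_j$, the distribution $T(x;\cdot)$ is supported in $\{x_1,\dots,x_k\}$. Its order is bounded on $B$, by the continuity established in Appendix A. Hence
$$T(x;\eta)=\sum_j(L_j\eta)(x_j),\qquad L_j=\sum_\nu c_{j,\nu}(x)\,\partial^\nu,$$
with finite sums. The coefficients are smooth, as one sees by testing with functions that are polynomial near one ball and vanish near the others. Let $L_j^\dagger$ be the formal adjoint in the variable $x_j$ with respect to $\gamma(x_j)\,dx_j$.

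Differentiate (C.1) once in each of the directions $h_j\in C_c^\infty(B_j)$. By (A.2),
$$\tau[h_1,\dots,h_k;\Lambda(u)]+\sum_j\tau[h_1,\dots,h_{j-1},u,h_{j+1},\dots,h_k;\Lambda'(u)h_j]=F[h_1,\dots,h_k].$$
By locality, only $x_j\in\operatorname{supp}h_j$ contributes to the $j$th summand. Integrate by parts in $x_j$. Since the $h_j$ are arbitrary,
$$\sum_j\bigl(L_j\Lambda(u)+\Lambda'(u)L_j^\dagger u\bigr)(x_j)=F(x),\qquad x\in B,\ u\in\mathcal T_+.\tag{C.2}$$

Fix $x$, and take $u(\theta)=s_je^{\xi_j\cdot(\theta-x_j)}$ near $x_j$, with $s_j>0$ and $\xi_j\in\mathbb R^d$ chosen independently. Let $\ell_j(\xi)=\sum_\nu c_{j,\nu}(x)\xi^\nu$, and define $\ell_j^\dagger$ in the same way from $L_j^\dagger$. The $j$th term of (C.2) is
$$\begin{cases}
c_{j,0}\log s_j+\sum_{|\nu|=1}c_{j,\nu}\xi_j^\nu+\ell_j^\dagger(\xi_j),&\beta=0,\\[3pt]
s_j^{-\beta}\bigl(\ell_j(-\beta\xi_j)-\beta\,\ell_j^\dagger(\xi_j)\bigr),&\beta\ne0.
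\end{cases}\tag{C.3}$$
It must be independent of $(s_j,\xi_j)$.

Suppose the largest order of $L_j$ on $B$ is $n\ge2$. Choose $x$ at which the degree-$n$ part $p$ of $\ell_j$ is nonzero. At $s_j=1$, the degree-$n$ part of (C.3) is $(-1)^np$ if $\beta=0$, and $(-1)^n(\beta^n-\beta)p$ otherwise. Neither vanishes, because $\beta\ne\pm1$. So $L_j$ has order at most one.

Setting $\xi_j=0$ and varying $s_j$ determines the zeroth-order coefficient. On distinct tuples we obtain
$$T(x;\eta)=\sum_j\bigl(v_j\cdot\nabla\eta(x_j)+c_j\eta(x_j)\bigr),\qquad c_j=\kappa\,\frac{\nabla_{x_j}\cdot(\gamma(x_j)v_j)}{\gamma(x_j)},\qquad\kappa=\frac{\beta}{\beta-1}.\tag{C.4}$$
The $v_j=v_j(x;\psi)$ are uniquely determined and linear in $\psi$. Permuting the entries of $x$ permutes the $v_j$. Moreover the function
$$\Xi(x)=\sum_j\frac{\nabla_{x_j}\cdot(\gamma(x_j)v_j)}{\gamma(x_j)}\tag{C.5}$$
extends smoothly to all tuples. It equals $T(x;1)/\kappa$ if $\beta\ne0$. It equals $-F(x)$ if $\beta=0$, by (C.2) with $u=1$.

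**Step 2 (collisions).** We claim that $v_1$ extends moderately to $Q\times(\mathbb R^d)^{k-1}$ for every cube $Q$. For $d\ge2$ this is Lemma A.3.

For $d=1$ we must check boundedness near a simple collision, say $x_1=x_2$. Use $z=x_1-x_2$, $\bar x=(x_1+x_2)/2$ and $x_3,\dots,x_k$ as coordinates. Localizing $\eta$ shows that $v_j$ and $c_j$ are smooth there for $j\ge3$. By the first part of Lemma A.3, $z^2v_1$ is smooth. Taylor expansion and symmetry give
$$v_1=az^{-2}+a'z^{-1}+\text{smooth},\qquad v_2=az^{-2}-a'z^{-1}+\text{smooth},$$
where $a,a'$ are smooth and independent of $z$.

Test (C.4) with $\eta=\theta-\bar x$, cut off away from the other particles. This shows that
$$v_1+v_2+\tfrac z2(c_1-c_2)=2(1-\kappa)az^{-2}+O(|z|^{-1})$$
is smooth. Since $\kappa\ne1$, we get $a=0$. Then $\Xi=-2a'z^{-2}+O(|z|^{-1})$, so $a'=0$. Lemma A.3 now gives the claim.

**Step 3 (formula for the metric).** Let $\eta\in C_c^\infty$. By (C.4) and permutation symmetry,
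$$K_\rho(\psi,\eta)=\tau_\rho(u^{-\beta}\eta)=k\int\bigl(v_1\cdot\nabla(u^{-\beta}\eta)+c_1u^{-\beta}\eta\bigr)(x_1)\,\rho^{\otimes k}(dx).$$
Integrate the $c_1$ term by parts in $x_1$, and use
$$u\nabla(u^{-\beta}\eta)-\kappa\nabla(u^{1-\beta}\eta)=(1-\beta)^{-1}u^{1-\beta}\nabla\eta.$$
This gives
$$K_\rho(\psi,\eta)=\frac k{1-\beta}\int\gamma(x_1)u(x_1)^{1-\beta}\,v_1(x;\psi)\cdot\nabla\eta(x_1)\prod_{j\ge2}\rho(x_j)\,dx.\tag{C.6}$$
Both sides annihilate constants, so (C.6) holds for all $\eta\in\mathcal T$.

### C.2. Proof of Theorem 4.1

Here $\beta=0$, and the kernel of $K_\rho(\psi,\eta)$ is $\sum_jv_j(x;\psi)\cdot\nabla\eta(x_j)$. By uniqueness of kernels, this expression is symmetric in $\psi$ and $\eta$. It therefore depends on $\psi$ only through the gradients $\nabla\psi(x_i)$. On distinct tuples,
$$v_j(x;\psi)=\sum_iA_{ji}(x)\nabla\psi(x_i),\qquad A_{ji}=A_{ij}^T,$$
with $A_{ji}$ smooth and equivariant under permutations.

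Apply Lemma A.3 to the components of $v_1(x;\psi)$, with $j=l=1$ and then with $j=l=2$. It shows that $A_{11}$ is moderate on $Q\times(\mathbb R^d)^{k-1}$ and that $A_{12}$ is moderate on $Q^2\times(\mathbb R^d)^{k-2}$. For $d=1$ the boundedness hypothesis is checked as follows.

- Near a simple collision $x_1=x_2$, localized linear and quadratic choices of $\psi$ show that $A_{11}+A_{12}$ and $zA_{12}$ are smooth. Since $A_{12}=A_{21}$ is even in $z$, both $A_{12}$ and $A_{11}$ are smooth. By symmetry, $A_{11}$ is smooth at every simple collision involving $x_1$.
- Near a simple collision $x_2=x_i$ with $i\ge3$, take $\psi'=1$ near $x_1$ and $\psi'=0$ near the other particles. Then $A_{12}=A_{21}=v_2(x;\psi)$, which is smooth.

Now (C.6) gives (4.1), with
$$P=k\int A_{11}(\theta,y)\,\rho^{\otimes(k-1)}(dy),\qquad S=k(k-1)\int A_{12}(\theta,\theta',y)\,\rho^{\otimes(k-2)}(dy).$$
The stated symmetries follow from those of $A$.

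To see that $P\succeq0$, take $\psi_n=n^{-1}\zeta\cos(n\xi\cdot\theta)$ with $\zeta\in C_c^\infty$ and $\xi\ne0$. The Stein term tends to zero by the Riemann–Lebesgue lemma. Hence
$$0\le K_\rho(\psi_n,\psi_n)\longrightarrow\tfrac12\int\zeta^2\,\xi^TP\xi\,\rho\,d\theta.$$

Next, $G_{\psi,\pi}=-K_\rho(\psi,\log u)+K_\rho(\psi,\log(\pi/\gamma))$. Since $F=-\Xi$, the kernel of $G_{\psi,\pi}$ is
$$\sum_j\frac{\nabla_{x_j}\cdot(\pi(x_j)v_j)}{\pi(x_j)}=\sum_i\bigl(A_{ii}:\nabla^2\psi(x_i)+b_i\cdot\nabla\psi(x_i)\bigr),\qquad b_i=\sum_j\frac{\nabla_{x_j}\cdot(\pi(x_j)A_{ij})}{\pi(x_j)}.$$
The whole kernel and the second-order terms are moderate, and the $b_i$ are smooth. By Lemma A.3, $b_1$ is moderate on each $Q\times(\mathbb R^d)^{k-1}$. This proves (4.2), with $b=k\int b_1(\theta,y)\,\rho^{\otimes(k-1)}(dy)$.

For the converse, insert $\eta=\log(\rho/\pi)$ in (4.1), so that $\rho\nabla\eta=\nabla\rho-\rho\nabla\log\pi$, and integrate by parts. There are no boundary terms, because $\nabla\psi$ has compact support, $S$ and $\log\rho$ are moderate, and $\rho$ has all moments. The result is (4.2)–(4.3), which has a moderate kernel. ∎

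### C.3. Proof of Theorem 4.2

Here $\beta\notin\{-1,0,1\}$. For $\psi,\eta\in\mathcal T$, put
$$N(x)=v_1(x;\psi)\cdot\nabla\eta(x_1)-v_1(x;\eta)\cdot\nabla\psi(x_1).$$
This function is moderate, compactly supported in $x_1$, and symmetric in $x_2,\dots,x_k$. Let $\tilde\tau$ be the $(k-1)$-body field with kernel $\tilde T(x_2,\dots,x_k;h)=\int N(x)h(x_1)\gamma(x_1)\,dx_1$.

By (C.6) and the symmetry of $K$, we have $\tilde\tau[u;u^{1-\beta}]=0$. The function $r^{1-\beta}$ is not affine, so $\tilde\tau$ is local by Lemma A.1, whose proof also covers $1$-body fields. Thus $N(x)=0$ whenever $x_1\notin\{x_2,\dots,x_k\}$, and by continuity $N=0$.

Choose $\eta$ equal to each coordinate function in turn on a cube $Q$. Then $N=0$ gives $v_1(x;\psi)=A(x)\nabla\psi(x_1)$, with $A$ moderate on $Q\times(\mathbb R^d)^{k-1}$. The matrix $A$ does not depend on $Q$, and $N=0$ also shows that it is symmetric. Since $\gamma u^{1-\beta}=\gamma^\beta\rho^{2-\alpha}$, equation (C.6) becomes (4.4), with
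$$P(\theta,\rho)=\frac{k\,\gamma(\theta)^\beta}{1-\beta}\int A(\theta,y)\,\rho^{\otimes(k-1)}(dy).$$
The oscillating test functions of Section C.2 give $P\succeq0$. The converse is (4.5). ∎

## Appendix D. Proofs for General Mean-Field Models

### D.1. Proof of Theorem 5.2

Fix $\psi$. The functionals
$$U(\rho)=K_\rho(\psi,\log u)=-G_{\psi,\gamma}(\rho),\qquad U_\eta(\rho)=K_\rho(\psi,\eta)=G_{\psi,\gamma e^\eta}(\rho)-G_{\psi,\gamma}(\rho)$$
are differentiable at $\mu$. In particular $K_\mu(\psi,\eta):=U_\eta(\mu)$ is defined. As a limit of the $K_\rho$, it is bilinear, symmetric and positive semidefinite.

**Step 1 (only values and gradients appear).** Call $\phi\in\mathcal T$ *admissible* if $\phi\ge0$, its zero set is $\{\theta_1,\dots,\theta_J\}$, and its Hessian is positive definite at each zero. Given such a $\phi$, choose $\chi\in\mathcal T$ with
$$\gamma(\theta_i)e^{\chi(\theta_i)}=\omega_i\bigl(\det\nabla^2\phi(\theta_i)\bigr)^{1/2},$$
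and let $\rho_n\in\mathcal P$ be proportional to $\gamma e^{\chi-n\phi}$. By Laplace's method, the mass near $\theta_i$ tends to $\omega_i$. The contribution to any moment from outside a neighborhood of the $\theta_i$ is exponentially small. Hence $\|\rho_n-\mu\|_r\to0$ for every $r$.

Since $K_\rho$ annihilates constants,
$$U(\rho_n)=U_\chi(\rho_n)-n\,U_\phi(\rho_n).\tag{D.1}$$
Dividing by $n$ and passing to the limit gives $K_\mu(\psi,\phi)=0$.

If $\eta\in\mathcal T$ and $\nabla\eta$ vanish at every $\theta_i$, then $\phi+\varepsilon\eta$ is admissible for small $\varepsilon$. So $K_\mu(\psi,\eta)=0$ for such $\eta$. It follows that
$$K_\mu(\psi,\eta)=\sum_i\bigl(c_i\,\eta(\theta_i)+v_i\cdot\nabla\eta(\theta_i)\bigr),\qquad\eta\in\mathcal T,\tag{D.2}$$
for some $c_i\in\mathbb R$ and $v_i\in\mathbb R^d$.

**Step 2 (values do not appear).** We vary the width of one peak while keeping its mass fixed. Choose cutoffs $0\le\zeta_i\le1$ with disjoint compact supports and with $\zeta_i=1$ near $\theta_i$. Put
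$$\phi_1=\tfrac12\zeta_1|\theta-\theta_1|^2,\qquad\phi_0=1-\sum_i\zeta_i+\tfrac12\sum_{i\ge2}\zeta_i|\theta-\theta_i|^2,\qquad\chi_0=\sum_i\zeta_i\log(\omega_i/\gamma).$$
For $t>0$, use $\phi=\phi_0+t\phi_1$ and $\chi=\chi_0+\frac d2(\log t)\zeta_1$ in Step 1.

Let $t_1=t$ and $t_i=1$ for $i\ge2$. Near $\theta_i$, the density $\rho_n$ is $\omega_i\,\mathcal N(\theta_i,(nt_i)^{-1}I)$ times a constant exponentially close to $1$. The remainder is exponentially small in every norm $\|\cdot\|_r$. Taylor expansion gives $\|\rho_n-\mu\|_r=O(1/n)$ and, for moderate $h$,
$$n\int h\,d(\rho_n-\mu)\longrightarrow\sum_i\frac{\omega_i}{2t_i}\Delta h(\theta_i).$$

By (D.2), $U_{\phi_0}(\mu)=U_{\phi_1}(\mu)=0$. Differentiability therefore gives
$$nU_{\phi_0}(\rho_n)\to a_0+\frac{a_0'}t,\qquad nU_{\phi_1}(\rho_n)\to a_1+\frac{a_1'}t,$$
with constants independent of $t$. Passing to the limit in (D.1), we find
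$$U(\mu)=K_\mu(\psi,\chi_0)+\frac d2\,c_1\log t-a_0-\frac{a_0'}t-a_1t-a_1'\qquad\text{for all }t>0.$$
The functions $1$, $t$, $1/t$ and $\log t$ are linearly independent, so $c_1=0$. The same argument gives $c_i=0$ for every $i$.

Thus $K_\mu(\psi,\eta)$ depends on $\eta$ only through the gradients $\nabla\eta(\theta_i)$. By symmetry the same holds for $\psi$, which proves (5.1). Finally,
$$G_{\psi,\pi}(\mu)-G_{\psi,\pi'}(\mu)=K_\mu\bigl(\psi,\log(\pi/\pi')\bigr),$$
and this vanishes when the scores of $\pi$ and $\pi'$ agree at the $\theta_i$. ∎

### D.2. Proof of Corollary 5.3

Take $\psi=\zeta_1$, and use the densities $\rho_n$ above as targets. By (5.1), $K_{\rho_n}(\psi,\psi)\to0$, while $\mathrm{Var}_{\rho_n}[\psi]\to\omega_1(1-\omega_1)>0$. Hence $\lambda(\rho_n)\to0$.

In the finite-body case, let $\psi$ be any nonconstant element of $\mathcal T$, and let $\Sigma=\operatorname{supp}\nabla\psi$, a compact set. The coefficients $P(\cdot,\pi)$ on $\Sigma$ and $S(\cdot,\cdot,\pi)$ on $\Sigma^2$ are bounded in terms of one sufficiently high moment of $\pi$. By (4.1),
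$$K_\pi(\psi,\psi)\le C\bigl(\pi(\Sigma)+\pi(\Sigma)^2\bigr)\le2C\,\pi(\Sigma),$$
which gives (5.2). ∎
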